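# Tracking the Best Expert When the Unplayed Arms Are Seen Through Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in non-stationary stochastic environments when the learner sees the loss of the arm it plays and also a noisy, unbiased report on every arm. Let $\Lambda$ and $W$ be the total variances of the losses and of the reports over $T$ steps, with $\Lambda\le W\le T$. With $\Gamma$ stationary intervals, we show that the minimax regret is, up to logarithmic factors and for any number of arms,
$$\Gamma+\sqrt{\Gamma\Lambda}+\min\big\{(\Gamma^2W(\Lambda+\Gamma))^{1/4},\,(\Gamma^2W)^{1/3}\big\}.$$
With total drift $V$ and a fixed number of arms, it is
$$V+(\Lambda VT)^{1/3}+\min\big\{(V^2TW)^{1/4},\,(V^2T)^{1/3}\big\}+(V^3TW)^{1/5}.$$
The two kinds of feedback can be polynomially stronger together than apart. With deterministic losses, one switch and one-bit reports, each alone gives regret $\sqrt T$, while together they give $T^{1/4}$. We also show that, unlike in the full-information setting, the optimal switching rate cannot be attained without knowing $\Lambda$.

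## 1 Introduction

A commuter knows how long her own route took, but hears only rough accounts of the other routes. Many repeated decisions are like this: the chosen action is measured directly, and the alternatives are assessed through a simulator, a survey or a cheap sensor. Such feedback lies between the bandit setting and the full-information setting.

When the losses are very noisy, those two settings have the same regret as a function of the horizon $T$. Wei, Hong and Lu [1] showed that they separate sharply when the total variance $\Lambda$ of the losses is small. If the means are constant on each of $\Gamma$ intervals, the regret is about $\sqrt{\Gamma\Lambda}+\Gamma$ with full information. With bandit feedback it is about $\sqrt{\Gamma T}$, even for $\Lambda=0$.

In their full-information bound, one number measures both the noise in what the learner experiences and the noise in what it merely observes. Which of the two matters? How much of the advantage of full information survives if the unplayed arms are seen with a much larger total variance $W$?

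A natural guess is that the learner should use whichever source is better, for a regret of about $\min\{\sqrt{\Gamma W}+\Gamma,\sqrt{\Gamma T}\}$. We show that this guess is off by a polynomial factor, and we determine the correct rates.

**Related Works.** Besides switching distributions, [1] treats distributions with total drift $V$. The rates there are $(\Lambda VT)^{1/3}+V$ with full information and $(\Lambda VT)^{1/3}+\sqrt{VT}$ with bandit feedback. Zhang [2] recently determined the bandit rate within one logarithm for all budgets and numbers of arms, measuring variance by the noisiest arm at each step. That work also gives a trade-off between stationary and non-stationary regret. Wang et al. [3] obtain variance-dependent bounds for linear bandits. None of these papers has two sources of feedback.

Noisy side observations were studied by Wu, György and Szepesvári [4] and by Kocák, Neu and Valko [5]. They measure regret against a fixed arm, and the quality of each observation is revealed to the learner. Here the best arm moves, and only bounds on the total variances are known.

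The closest earlier bound is due to Wei, Luo and Agarwal [6]. For bandits with loss predictions of total squared error $\mathcal E$, they prove that the optimal dependence on $T$ and $\mathcal E$ is $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$, and that attaining it requires knowing $\mathcal E$. For constant $\Gamma$ and a fixed number of arms, using the forecasts of our Lemma B.1 as predictions would give about $\sqrt{1+\Lambda}\,T^{1/4}$. This agrees with our rate when $\Lambda$ is constant and $W\approx T$. Our bound replaces $T$ by $W$, improves $\sqrt\Lambda$ to $\Lambda^{1/4}$, and never exceeds about $\sqrt\Lambda+W^{1/3}$. The gain is possible because reports are unbiased, while predictions need not be.

**Our Results.** Define
$$F_{\rm sw}=\Gamma+\sqrt{\Gamma\Lambda}+\min\big\{(\Gamma^2W(\Lambda+\Gamma))^{1/4},\,(\Gamma^2W)^{1/3}\big\},$$
$$F_{\rm dr}(S)=V+(\Lambda VS)^{1/3}+\min\big\{(V^2SW)^{1/4},\,(V^2S)^{1/3}\big\}+(V^3SW)^{1/5}.$$

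First, for switching distributions, we give an algorithm with regret $\mathcal O(F_{\rm sw}\ln^3(2+W/\Gamma))$ and a lower bound that matches up to the logarithmic factor. Neither $T$ nor the number of arms $K$ appears in the upper bound, even inside a logarithm. In particular, up to logarithmic factors, noisy reports are as good as full information until $W$ exceeds $\Gamma+\Lambda^{3/2}/\sqrt\Gamma$, which can be far larger than $\Lambda$.

Next, for drifting distributions, we prove an upper bound of $\tilde{\mathcal O}(F_{\rm dr}(KT)+KV)$ and a lower bound of $\Omega(F_{\rm dr}(T))$. These match for fixed $K$. The dependence on $K$ in the two terms involving $W$ is also optimal once they exceed $KV$. We do not determine the best dependence on $K$ in the other terms.

At $W=\Lambda$, both formulas reduce to the full-information rates of [1]. Away from that case each has three phases, including a plateau on which extra noise costs nothing. For fixed $K$, two slices are as follows.

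| | $1\le x\le T^{1/3}$ | $T^{1/3}\le x\le T^{2/3}$ | $T^{2/3}\le x\le T$ |
|---|---|---|---|
| $\Gamma=2,\ W=T,\ \Lambda=x$ | $(Tx)^{1/4}$ | $T^{1/3}$ | $\sqrt x$ |
| $V=2,\ \Lambda=0,\ W=x$ | $(Tx)^{1/4}$ | $T^{1/3}$ | $(Tx)^{1/5}$ |

Finally, our algorithms are tuned with the parameters, and we show that some such knowledge is necessary. For $\Gamma=2$ and $W=T$, an algorithm that is optimal at $\Lambda=0$ suffers about $T^{3/8}$ or more at $\Lambda=\sqrt T$, where the minimax regret is about $T^{1/3}$. Appendix A compares our bounds with the earlier ones.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $(z)_+=\max\{z,0\}$, and $\Pi_J$ for the projection onto an interval $J$. The notations $\mathcal O$ and $\Omega$ hide absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\ln(KT)$.

There are $K\ge2$ arms and $T\ge2$ steps. The environment fixes in advance the distributions of independent pairs $(\ell_t,y_t)\in[0,1]^K\times[0,1]^K$ with
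$$\mathbb E[\ell_t]=\mathbb E[y_t]=\mu_t .$$
Any dependence within a step is allowed. At step $t$ the learner picks an arm $a_t$. It then observes its loss $\ell_{t,a_t}$ and the whole *report* vector $y_t$. Its regret is
$$\mathbb E\sum_{t=1}^T\big(\mu_{t,a_t}-\min_i\mu_{t,i}\big).$$
Full information is the case $y_t=\ell_t$. One-bit reports are the case $y_{t,i}\sim\mathrm{Bernoulli}(\ell_{t,i})$.

Let $\sigma_t^2=\mathbb E\|\ell_t-\mu_t\|_2^2$, $\omega_t^2=\mathbb E\|y_t-\mu_t\|_2^2$ and $\mu_0=0$. Our parameters are budgets:
$$1+\sum_{t=2}^T\mathbf 1_{\mu_t\ne\mu_{t-1}}\le\Gamma,\qquad \sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_\infty\le V,\qquad \sum_{t=1}^T\sigma_t^2\le\Lambda,\qquad \sum_{t=1}^T\omega_t^2\le W .$$
The first three are those of [1]. *Switching* distributions are constrained by $(\Gamma,\Lambda,W)$, with $\Gamma$ an integer, and *drifting* distributions by $(V,\Lambda,W)$. The variances may change freely while the means stay fixed.

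We assume $\Lambda\le W$. This loses nothing: if $W<\Lambda$, the learner can use $y_{t,a_t}$ in place of its loss, and the rates are those for $\Lambda=W$.

We need the empirical Bernstein inequality for variables that need not be identically distributed.

**Theorem 2.1** ([7], applied to both tails). *Let $X_1,\dots,X_n\in[0,1]$ be independent, with $n\ge2$, average $\bar X$, and $\hat v=\frac1{n-1}\sum_s(X_s-\bar X)^2$. With probability at least $1-2\delta$,*
$$|\bar X-\mathbb E\bar X|\le\rho(n,\hat v,\delta):=\sqrt{\frac{2\hat v\ln(2/\delta)}{n}}+\frac{7\ln(2/\delta)}{3(n-1)} .$$

Both algorithms use mirror descent on a probability simplex $\mathcal X$, with one of the Bregman divergences
$$D^{\rm ent}(z,x)=\frac1\eta\sum_i\Big[(z_i+\theta)\ln\frac{z_i+\theta}{x_i+\theta}-z_i+x_i\Big],\qquad D^{\rm bar}(z,x)=\sum_i\beta_i\Big[\frac{z_i}{x_i}-1-\ln\frac{z_i}{x_i}\Big],$$
where $\eta,\theta,\beta_i>0$. For $D^{\rm bar}$, all points have positive coordinates. The following one-step bound is standard.

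**Lemma 2.2.** *Let $x,u\in\mathcal X$ and $x'=\arg\min_{z\in\mathcal X}\langle g,z\rangle+D(z,x)$. Write $g=\nu+\xi$ for any vector $\nu$. Then*
$$\langle g,x-u\rangle\le D(u,x)-D(u,x')+\langle\nu,x-x'\rangle+\Phi,$$
*where*

*(a) $\Phi=\eta\sum_i(x_i+\theta)\xi_i^2$ if $D=D^{\rm ent}$ and $\eta\xi_i\ge-1$ for all $i$;*

*(b) $\Phi=\sum_ix_i^2\xi_i^2/\beta_i$ if $D=D^{\rm bar}$ and $x_i\xi_i\ge-\beta_i/2$ for all $i$.*

*Proof.* Optimality of $x'$ gives $\langle g,x'-u\rangle\le D(u,x)-D(u,x')-D(x',x)$. After adding $\langle g,x-x'\rangle$ to both sides, it remains to bound $\langle\xi,x-x'\rangle-D(x',x)$. We maximize this over each coordinate of $x'$ separately.

In case (a), coordinate $i$ contributes at most $\frac{x_i+\theta}{\eta}(e^{-r}-1+r)$ with $r=\eta\xi_i$. In case (b), it contributes at most $\beta_i(r-\ln(1+r))$ with $r=x_i\xi_i/\beta_i$. On the stated ranges, each expression in parentheses is at most $r^2$. ∎

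We will also use the elementary inequality
$$(|z|-c)_+\le z^2/(4c)\qquad\text{for }c>0. \tag{1}$$

## 3 Algorithms

Subsection 3.1 treats switching distributions and Subsection 3.2 treats drifting ones. In both, the reports reveal large changes, which leaves only small changes to be found by playing suboptimal arms.

### 3.1 Algorithm for Switching Distributions

Suppose that arm $i$ is played with probability $x_i$. The importance-weighted estimate of its loss inherits the small variance of the losses, but it is unstable when $x_i$ is small. The report is always stable, and its large variance does little harm when $x_i$ is small. We therefore use the learner's own losses for *heavy* arms, those with $x_i\ge\theta$, and the reports for the other, *light*, arms.

With learning rate $\eta$, the reports then cost $\eta\theta W$ instead of $\eta W$. Stability requires $\theta\gtrsim\eta$, which leads to a bound of about $\Gamma/\eta+\eta\Lambda+\eta^2W$. To lower the threshold further, we clip each loss to within $c$ of a forecast $h_t$ of the mean. This permits $\theta=2\eta c$, at the price of a bias of about $(\Lambda+\Gamma)/c$.

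The forecast uses only the reports. Put
$$\lambda=1+\Lambda/\Gamma,\qquad w=1+W/\Gamma,\qquad H=\lceil w\rceil,\qquad L=\ln(4H^2).$$
For $1\le n\le\min\{H,t-1\}$, let $\bar y_{t,n}$ be the average of $y_{t-n},\dots,y_{t-1}$, and let
$$J_{t,n,i}=\big[\bar y_{t,n,i}-L/\sqrt n,\ \bar y_{t,n,i}+L/\sqrt n\big].$$
For each arm $i$, take the largest such $n$ for which $J=\bigcap_{n'\le n}J_{t,n',i}$ is nonempty, and set
$$h_{t,i}=\Pi_J(\bar y_{t,n,i}), \tag{2}$$
with $h_1=0$. The left end of $J$ is at most $1$ and its right end is at least $0$, so $h_{t,i}\in[0,1]$.

The parameters are $\eta=1/(2A)$ and $\theta=2\eta c$, where
$$(A,c)=\begin{cases}\big((\lambda w)^{1/4},\ \lambda/(\lambda w)^{1/4}\big)&\text{if }\lambda^3<w,\\[2pt] \big(\max\{\sqrt\lambda,w^{1/3}\},\ 1\big)&\text{otherwise.}\end{cases} \tag{3}$$

> **Algorithm 1: Two-source mirror descent**
>
> Start with $x_1$ uniform. For $t=1,\dots,T$:
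>
> 1. Compute $h_t$ by (2), play $a_t\sim x_t$, and observe $\ell_{t,a_t}$ and $y_t$.
> 2. If $x_{t,i}<\theta$, set $g_{t,i}=y_{t,i}$. Otherwise set
> $$g_{t,i}=h_{t,i}+\frac{\mathbf 1_{a_t=i}}{x_{t,i}}\,\Pi_{[-c,c]}(\ell_{t,i}-h_{t,i}).$$
> 3. Update $x_{t+1}=\arg\min_{z\in\mathcal X}\langle g_t,z\rangle+D^{\rm ent}(z,x_t)$.

Several ingredients are known. Rule (2) is a form of Lepski's method [8, 9]. The shifted entropy appears in [10], and centering an importance-weighted estimate at a forecast appears in [11, 12]. Changing estimators according to the size of the importance weight is familiar from off-policy evaluation [13]. The guarantee below is proved in Appendix B.

**Theorem 3.1.** *For switching distributions, the regret of Algorithm 1 is $\mathcal O\big(F_{\rm sw}\ln^3(2+W/\Gamma)\big)$.*

### 3.2 Algorithm for Drifting Distributions

As in [1], we restart a bandit algorithm every $B$ steps. Without reports, each restart costs a constant per arm, and this causes the $\sqrt{VT}$ term in the bandit rate. We use the reports of the previous block to place each mean in a short window. A restart then costs only about the total length of the windows.

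For a block $I$, let $I^-$ be the preceding block. The first block is preceded by $B$ fictitious steps with zero means and zero reports. Let $h_i$ and $\hat v_i$ be the average and the sample variance of the reports on arm $i$ during $I^-$. The window of arm $i$ is
$$J_i=[h_i-c_i,\ h_i+c_i],\qquad c_i=c_0+r_i,\qquad c_0=\sqrt{\Lambda B/(KT)}+1/T, \tag{4}$$
where
$$r_i=\begin{cases}\sqrt{W/(KT)}&\text{if }(V^2KTW)^{1/4}\le(V^2KT)^{1/3},\\[2pt] \rho\big(B,\hat v_i,1/(2KT)\big)&\text{otherwise.}\end{cases} \tag{5}$$
The block length is $B=\lceil R/V\rceil$, where $R=F_{\rm dr}(KT)+KV$. The last block may be shorter.

> **Algorithm 2: Restarts inside reported windows**
>
> At the start of each block, compute the windows (4) and $\tau=\min_i(h_i+c_i)$. Call arm $i$ *active* if $\tau\in J_i$. Let $\mathcal X$ be the simplex over the active arms. Set $\beta_i=4c_i$ and $b_i=h_i$, and start from the distribution in $\mathcal X$ proportional to $(c_i)$.
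>
> For each step $t$ of the block:
>
> 1. Play $a_t\sim x_t$ and compute $z_{t,a_t}$, where $z_{t,i}=\Pi_{J_i}(\ell_{t,i})$.
> 2. For each active arm, set $g_{t,i}=b_i+\mathbf 1_{a_t=i}(z_{t,i}-b_i)/x_{t,i}$.
> 3. Update $x_{t+1}=\arg\min_{x\in\mathcal X}\langle g_t,x\rangle+D^{\rm bar}(x,x_t)$, and then set $b_{a_t}=z_{t,a_t}$.

The inner algorithm follows Wei and Luo [14], who combine the log-barrier with each arm's last observed loss. Exploiting intervals known to contain the losses goes back to [15]. Restarts on clipped losses are used in [2], with one interval calibrated once for the whole horizon. Our windows move with the means and must be estimated from reports of unknown local variance. The following theorem is proved in Appendix C.

**Theorem 3.2.** *For drifting distributions with $V\ge1$, the regret of Algorithm 2 is $\tilde{\mathcal O}(F_{\rm dr}(KT)+KV)$.*

## 4 Lower Bounds

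All our hard environments satisfy $\mathbb E[y_t\mid\ell_t]=\ell_t$. The bounds therefore hold even if reports must be unbiased for the realized losses.

The terms without $W$ follow from [1] by taking $y_t=\ell_t$ and giving any arms beyond the first two the constant loss $1$.

**Theorem 4.1** ([1, Theorems 4.2 and 4.3]). *Let $\Lambda\le T$. With two arms and full information, every algorithm has worst-case regret $\Omega(\Gamma+\sqrt{\Gamma\Lambda})$ for $2\le\Gamma\le T$, and $\Omega(V+(\Lambda VT)^{1/3})$ for $2\le V\le T$.*

For the other terms, we improve an arm at a time when the learner rarely plays it, as in [1, Theorem 4.1]. The improvement must now be concealed from the reports as well, and in some cases from several plays of the arm itself.

Let $\mathcal P$ and $\mathcal Q$ be distributions on $[0,1]^2$ for the loss and the report of one arm. We call them an *$(n,\Delta,q)$-pair* if:

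- the loss is the constant $\frac12+\Delta$ under $\mathcal P$ and has mean $\frac12-\Delta$ under $\mathcal Q$;
- $\mathcal P$ and $\mathcal Q$ are within total variation distance $q$;
- the laws of $n$ independent reports under $\mathcal P$ and under $\mathcal Q$ are within total variation distance $1/4$.

The last condition holds whenever the reports take the same two values under both distributions, the larger with probability $\frac12+\delta$ under $\mathcal P$ and $\frac12-\delta$ under $\mathcal Q$, where
$$\delta=1/(12\sqrt n). \tag{6}$$
Indeed, the KL divergence of one report is $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. Pinsker's inequality then bounds the distance by $\sqrt{8n}\,\delta<1/4$.

Fix such a pair and positive integers $N,m,k$ with $Nmn\le T$ and $k\le K-1$. Arm 1 always has loss and report $\frac12$. The next $k$ arms are *challengers*, and any remaining arms have loss and report $1$. Divide the first $Nmn$ steps into $N$ intervals, each made of $m$ slots of $n$ steps. Each interval is of one of two kinds.

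- In a *plain* interval, the challengers follow $\mathcal P$ independently.
- An *altered* interval differs for one challenger. This arm follows $\mathcal Q$ during one slot, and has loss and report $\frac12-\Delta$ from the end of that slot to the end of the interval.

After step $Nmn$, the means stay fixed and there is no noise. Every such environment has at most $2N$ stationary intervals and drift at most $1+4N\Delta$.

**Lemma 4.2.** *Let $\gamma=\min\{n,1/q\}$. Fix an algorithm, an interval, and the choices for all earlier intervals. Then either the plain choice causes regret at least $km\gamma\Delta/16$ in this interval, or some altered choice causes regret at least $3n\Delta/16$ in it. Consequently, some environment of the above form causes total regret at least*
$$\frac{N\Delta}{16}\min\{n,\ km/q\}.$$

*Proof.* Consider the plain choice. If each challenger is played at least $\gamma/16$ times in expectation in each slot, the first alternative holds. Otherwise, pick a challenger and a slot for which this fails, and alter the interval there.

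We couple the plain and altered runs. They share the history before the slot, the learner's random bits, and the data of all other arms. Within the slot, each run generates the learner's view of the chosen challenger from two independent lists. The first holds $n$ independent reports, used at steps when the arm is not played. The second holds independent loss–report pairs, one of which is consumed at each play. This gives the correct law, because each action is chosen before the data of its step are drawn.

Couple the lists so that each of the first two events below has probability at least $3/4$. The third also has probability at least $3/4$, by Markov's inequality.

1. The report lists of the two runs agree.
2. The first $\lfloor\gamma/4\rfloor$ loss–report pairs agree. This is possible because $q\gamma/4\le1/4$.
3. The plain run plays the arm at most $\gamma/4$ times in the slot.

With probability at least $1/4$, all three occur and the runs coincide throughout the slot. The altered run then plays other arms at least $3n/4$ times, and each such play costs at least $\Delta$. This gives the second alternative.

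For the last claim, choose the intervals one after another and note that $\min\{n,km\gamma\}=\min\{n,km/q\}$. The choices depend on the algorithm but not on its realized actions, so the environment is fixed in advance. ∎

### 4.1 Switching Distributions

The environment spends its loss variance on rare jumps. An improved arm then usually returns exactly its old loss, so a single play does not expose the change.

**Theorem 4.3.** *Let $2\le\Gamma\le T$ and $\Lambda\le W\le(K-1)T$. Every algorithm has worst-case regret $\Omega(\min\{F_{\rm sw},\sqrt{\Gamma T}\})$. For $W\le T$, this is $\Omega(F_{\rm sw})$.*

The range covers every possible total variance, since that is at most $KT/4$. The cap $\sqrt{\Gamma T}$ is attained up to logarithmic factors by running Fixed Share [16] on the reports.

*Proof.* Theorem 4.1 gives $\Omega(\Gamma+\sqrt{\Gamma\min\{\Lambda,T\}})$, which suffices if $W\le\Gamma$. Assume $W>\Gamma$, so that $w\le2W/\Gamma$. It remains to prove a bound of $\Omega(\Gamma a)$, where
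$$a=\min\big\{(\lambda w)^{1/4},\ w^{1/3},\ \sqrt{T/\Gamma}\big\}\ge1 .$$

Set
$$n=\lfloor a^2\rfloor,\qquad \Delta=\frac1{12\sqrt n},\qquad \frac1q=\min\{\lambda,\sqrt n\}.$$
Under $\mathcal Q$, let the loss be $\frac12+\Delta$ with probability $1-q$ and $\frac12+\Delta-2\Delta/q$ with probability $q$. It lies in $[0,1]$ because $2\Delta/q\le1/6$, and its variance is $4\Delta^2(1/q-1)$. Under both distributions, let the report be a Bernoulli variable whose conditional mean is the loss. By (6), this is an $(n,\Delta,q)$-pair.

Let $N=\lfloor\Gamma/2\rfloor$ and $T'=\min\{W,T\}$. Since $a^2\le\min\{w,T/\Gamma\}$, we have $Nn\le T'$. Take $m=\lfloor T'/(Nn)\rfloor$ and $k=\lfloor W/T'\rfloor$. Then $Nmn\le T$, $1\le k\le K-1$, and
$$km\ge\frac{W}{4Nn}\ge\frac{w}{4n}.$$

The total report variance is at most $Nkmn/4\le W$. The total loss variance is at most
$$Nn\cdot4\Delta^2(\lambda-1)=N(\lambda-1)/36\le\Lambda .$$
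By Lemma 4.2, the regret is at least
$$\frac N{192}\min\Big\{\sqrt n,\ \frac{\lambda w}{4n^{3/2}},\ \frac{w}{4n}\Big\}\ge\frac{Na}{768},$$
where we used $a^2/2\le n\le a^2$, $\lambda w\ge a^4$ and $w\ge a^3$. Finally, $N\ge\Gamma/3$. ∎

### 4.2 Drifting Distributions

Here the losses can be deterministic. The two new terms come from two ways of spending the report variance: steady noise at all times, or rare jumps just after a change.

**Theorem 4.4.** *Let $2\le V\le T$.*

*(a) If $\Lambda\le W\le T$, every algorithm has worst-case regret $\Omega(F_{\rm dr}(T))$.*

*(b) Let $k\in[K-1]$, $S=kT$ and $W\le S$. Let $G$ be either $(V^3SW)^{1/5}$ or $\min\{(V^2SW)^{1/4},(V^2S)^{1/3}\}$. If $G\ge kV$, every algorithm has worst-case regret $\Omega(G)$, even for $\Lambda=0$.*

*Proof.* Part (a) follows from Theorem 4.1 and part (b) with $k=1$, since a term $G<V$ is covered by $\Omega(V)$.

For (b), let $n=\lfloor G/V\rfloor\ge k$. For either choice of $G$, we have $n\le(S/2)^{2/5}\le\sqrt{S/2}$. Set
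$$m=\lceil n/k\rceil,\qquad N=\Big\lfloor\frac T{mn}\Big\rfloor,\qquad \Delta=\frac{Vn^2}{16S},\qquad q=1 .$$
Then $mn\le2n^2/k\le T$ and $S/(4n^2)\le N\le S/n^2$. The drift is at most $1+V/4\le V$. Given an $(n,\Delta,1)$-pair, Lemma 4.2 yields regret at least
$$N\Delta n/16\ge Vn/1024=\Omega(G).$$
Let the loss under $\mathcal Q$ be the constant $\frac12-\Delta$. It remains to choose reports that respect the budget $W$.

*Steady noise.* Suppose $G=(V^3SW)^{1/5}$, so that $n^5\le SW/V^2$. Let the reports take the values $\frac12\pm s$, where $s=6\sqrt n\Delta$, with the probabilities given by (6). Their means are $\frac12\pm2s\delta=\frac12\pm\Delta$, as required. Their total variance is at most
$$Ss^2=\frac{36V^2n^5}{256S}\le\frac W4 .$$
Since $W\le S$, this also shows that $\Delta\le s\le1/2$, so all values lie in $[0,1]$.

*Rare jumps.* For the other choice of $G$, we have $n^4\le SW/V^2$ and $n^3\le S/V$. Under $\mathcal P$, let the report be $\frac12+\Delta$. Under $\mathcal Q$, let it be $\frac12+\Delta-8n\Delta$ with probability $1/(4n)$, and $\frac12+\Delta$ otherwise.

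The mean under $\mathcal Q$ is $\frac12-\Delta$. All values lie in $[0,1]$ because $8n\Delta=Vn^3/(2S)\le1/2$. The probability of any jump in $n$ reports is at most $1/4$, so we have a valid pair. The distribution $\mathcal Q$ is used at most $Nn$ times, so the total report variance is at most
$$Nn\cdot16n\Delta^2\le16S\Delta^2=\frac{V^2n^4}{16S}\le W .\qquad∎$$

### 4.3 Parameter-Free Algorithms

With full information, one algorithm attains the optimal switching rate for all $\Lambda$, up to logarithmic factors [1, Theorem 3.5]. With noisy reports this fails, because the learner has to guard against rare jumps before it has seen any.

**Theorem 4.5.** *Let $W=T$. Suppose an algorithm has regret at most $R_0$, where $R_0\ge1$, whenever the losses are deterministic and never change. Then for every $1\le\Lambda\le T$, its worst-case regret with $\Gamma=2$ is*
$$\Omega\big(\min\{(\Lambda T/R_0)^{1/3},\ (T/R_0)^{1/2}\}\big).$$

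*Proof.* Let $a$ be $1/20$ times the displayed minimum. If $a<1$, use Theorem 4.1. Otherwise take the pair from the proof of Theorem 4.3, now with $n=\lfloor a^2\rfloor\le T$ and $1/q=\min\{\Lambda,\sqrt n\}$. Let $N=k=1$ and $m=\lfloor T/n\rfloor$. The loss variance is at most $\Lambda/36$, the report variance is at most $T/4$, and $\gamma=1/q$. We have
$$\frac{m\gamma\Delta}{16}\ge\frac T{384}\min\Big\{\frac\Lambda{a^3},\frac1{a^2}\Big\}\ge\frac{400}{384}R_0>R_0 .$$
The plain environment has constant, deterministic losses, so the first alternative of Lemma 4.2 is impossible. The second gives regret at least $3n\Delta/16=\sqrt n/64=\Omega(a)$. ∎

For $R_0=\tilde{\mathcal O}(T^{1/4})$ and $\Lambda=\sqrt T$, this bound is $T^{3/8}$ up to logarithmic factors. Algorithm 1, given $\Lambda$, achieves $\tilde{\mathcal O}(T^{1/3})$.

## A Summary and Comparison of Regret Bounds

The table gives minimax rates up to logarithmic factors, for fixed $K$, $2\le\Gamma,V\le T$ and $\Lambda\le W\le T$. A learner that sees only the reports faces a full-information problem with variance $W$.

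| Feedback | Switching | Drifting |
|---|---|---|
| Full information [1] | $\Gamma+\sqrt{\Gamma\Lambda}$ | $V+(\Lambda VT)^{1/3}$ |
| Own loss only [1] | $\sqrt{\Gamma T}$ | $\sqrt{VT}+(\Lambda VT)^{1/3}$ |
| Reports only [1] | $\Gamma+\sqrt{\Gamma W}$ | $V+(WVT)^{1/3}$ |
| Own loss and reports (this paper) | $F_{\rm sw}$ | $F_{\rm dr}(T)$ |

For $\Lambda=0$, $W=T$ and constant $\Gamma$, the last three rows give $T^{1/2}$, $T^{1/2}$ and $T^{1/4}$. For constant $V$, they give $T^{1/2}$, $T^{2/3}$ and $T^{2/5}$.

## B Proof of Theorem 3.1

Let $\varepsilon_t=\|h_t-\mu_t\|_\infty$. We use the following bound on the forecasts, proved in Subsection B.1.

**Lemma B.1.** $\mathcal E:=\sum_t\mathbb E[\varepsilon_t^2]\le8\Gamma L^3$.

By (3) and $\lambda\le w$, we have $\eta\le1/2$, $c\le1$ and $w^{-1/2}\le\theta\le1$. Put $\xi_t=g_t-\mu_t$. Every coordinate satisfies $\eta\xi_{t,i}\ge-\eta(1+c/\theta)\ge-1$, so Lemma 2.2(a) applies with $\nu=\mu_t$.

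Consider a stationary interval $I$, and let $u$ be the vertex of $\mathcal X$ corresponding to its best arm. The terms $\langle\mu_t,x_t-x_{t+1}\rangle$ telescope over $I$ to at most $1$. In $D^{\rm ent}(u,x)$, the linear terms cancel, and the logarithms are nonpositive wherever $u_i=0$. Hence $D^{\rm ent}(u,x)\le(1+\theta)\ln(1+1/\theta)/\eta\le2L/\eta$ for all $x\in\mathcal X$. Summing Lemma 2.2 over $I$ gives
$$\sum_{t\in I}\langle\mu_t,x_t-u\rangle\le1+\frac{2L}\eta+\sum_{t\in I}\big(\Phi_t+\langle\xi_t,u-x_t\rangle\big). \tag{7}$$

Let $\mathbb E_t$ denote expectation given the history before step $t$, which determines $x_t$ and $h_t$. Let $\sigma_{t,i}^2$ be the variance of $\ell_{t,i}$, so that $\mathbb E_t(\ell_{t,i}-h_{t,i})^2\le\sigma_{t,i}^2+\varepsilon_t^2$.

We first bound $\mathbb E_t\Phi_t$. A light arm has $x_{t,i}+\theta\le2\theta$, so the light arms together contribute at most $2\eta\theta\omega_t^2$. A heavy arm has $x_{t,i}+\theta\le2x_{t,i}$ and
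$$\mathbb E_t\xi_{t,i}^2\le2\varepsilon_t^2+\frac{2(\sigma_{t,i}^2+\varepsilon_t^2)}{x_{t,i}} .$$
There are at most $1/\theta$ heavy arms, so they contribute at most $\eta(4\sigma_t^2+8\varepsilon_t^2/\theta)$. As $\theta=2\eta c$,
$$\mathbb E_t\Phi_t\le4\eta^2c\,\omega_t^2+4\eta\sigma_t^2+4\varepsilon_t^2/c .$$

Next we bound the bias. A light arm has $\mathbb E_t\xi_{t,i}=0$. For a heavy arm, (1) gives
$$|\mathbb E_t\xi_{t,i}|\le\mathbb E_t\big(|\ell_{t,i}-h_{t,i}|-c\big)_+\le\mathbf 1_{c<1}\,\frac{\sigma_t^2+\varepsilon_t^2}{4c},$$
where the indicator reflects that nothing is clipped when $c=1$. Since $\|u-x_t\|_1\le2$, the quantity $\mathbb E_t\langle\xi_t,u-x_t\rangle$ is at most twice the right-hand side.

Summing (7) over the stationary intervals, the regret is at most
$$\Gamma+\frac{2\Gamma L}\eta+4\eta\Lambda+4\eta^2cW+\frac{5\mathcal E}c+\mathbf 1_{c<1}\frac\Lambda{2c}.$$
By Lemma B.1 and $\eta=1/(2A)$, this is
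$$\mathcal O(\Gamma L^3)\cdot\Big(A+\frac\lambda A+\frac{cw}{A^2}+\frac1c+\mathbf 1_{c<1}\frac\lambda c\Big). \tag{8}$$

If $\lambda^3<w$, then $\lambda\le A=(\lambda w)^{1/4}\le w^{1/3}$, and $cw/A^2=\lambda/c=A$. Otherwise $c=1$, $A=\max\{\sqrt\lambda,w^{1/3}\}$ and $w^{1/3}\le(\lambda w)^{1/4}$. In both cases, each of the five terms in the parentheses of (8) is at most $A$, and
$$\Gamma A\le\Gamma\big(\sqrt\lambda+\min\{(\lambda w)^{1/4},w^{1/3}\}\big)=\mathcal O(F_{\rm sw}).$$
For the last step, use $w\le2$ if $W\le\Gamma$, and $w\le2W/\Gamma$ otherwise. Since $L=\mathcal O(\ln(2+W/\Gamma))$, the theorem follows. ∎

### B.1 Proof of Lemma B.1

Let $n_t$ be the number of steps before $t$ in the stationary interval containing $t$, capped at $H$. Call step $t$ *good* if $\mu_{t,i}\in J_{t,n,i}$ for all $i$ and all $n\le n_t$.

A union bound with Hoeffding's inequality would introduce $\ln(KT)$. We avoid this by bounding each failure probability in proportion to a variance. Fix $t$, $i$ and $n\le n_t$. Let $Y=\sum_{s=t-n}^{t-1}(y_{s,i}-\mu_{s,i})$, and let $v\le n/4$ be its variance. Since $e^z\le1+z+z^2$ for $|z|\le1$, independence gives
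$$\mathbb E\,e^{\pm Y/\sqrt n}\le e^{v/n}\le1+2v/n .$$
Markov's inequality applied to $\cosh(Y/\sqrt n)-1$ yields
$$\Pr[\mu_{t,i}\notin J_{t,n,i}]\le\frac{2v/n}{\cosh L-1}\le\frac{2v}{nH^2}.$$
For fixed $n$, the sum of $v/n$ over $t$ and $i$ is at most $W$. The expected number of steps that are not good is therefore at most $2W/H\le2\Gamma$. Each such step has $\varepsilon_t^2\le1$.

Now consider a good step with $1\le n_t<H$. For every arm, rule (2) selects some $n\ge n_t$. Both $h_{t,i}$ and $\mu_{t,i}$ then lie in $J_{t,n_t,i}$, so $\varepsilon_t^2\le4L^2/n_t$. Each value $n_t<H$ occurs at most once per stationary interval. These steps, together with those having $n_t=0$, thus contribute at most
$$\Gamma\big(1+4L^2(1+\ln H)\big)\le\Gamma(1+4L^3).$$

Finally, consider a good step with $n_t=H$. Then $h_{t,i}$ is the projection of $\bar y_{t,H,i}$ onto an interval containing $\mu_{t,i}$, so $\varepsilon_t^2\le\|\bar y_{t,H}-\mu_t\|_2^2$. The expectation of the right-hand side is $H^{-2}\sum_{s=t-H}^{t-1}\omega_s^2$. These steps contribute at most $W/H\le\Gamma$.

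In total, $\mathcal E\le\Gamma(4+4L^3)\le8\Gamma L^3$. ∎

## C Proof of Theorem 3.2

For a block $I$, let $V_I=\sum_{t\in I}\|\mu_t-\mu_{t-1}\|_\infty$ and $\Lambda_I=\sum_{t\in I}\sigma_t^2$. Let $W_{I,i}$ be the total variance of the reports on arm $i$ during $I$. With $\bar\mu$ the average of the means over $I^-$, define
$$C_I=\sum_{i\in[K]}c_i,\qquad Z_I=\max_i\big(|h_i-\bar\mu_i|-r_i\big)_+ .$$
The first quantity measures the size of the windows, and the second measures how far they miss. The following lemma is proved in Subsection C.1.

**Lemma C.1.** *Given the history before block $I$, the expected regret of Algorithm 2 in $I$ is*
$$\mathcal O\big(C_I\ln T+\Lambda_I/c_0+B(V_{I^-}+V_I)+BZ_I\big).$$

Write $S=KT$ and note that $B\ge K\ge2$. If $B>T$, then $R\ge T$ and the theorem is trivial. Otherwise there are at most $2T/B$ blocks. Summing Lemma C.1 and substituting $c_0$ from (4), the regret is
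$$\tilde{\mathcal O}\big(K+\sqrt{\Lambda S/B}+BV+U\big),\qquad\text{where }U=\sum_I\mathbb E\Big[\sum_ir_i+BZ_I\Big].$$
We have $K\le R$, $BV\le2R$ and $\sqrt{\Lambda S/B}\le\sqrt{\Lambda SV/R}\le R$. It remains to show that $U=\tilde{\mathcal O}(R)$.

In the first case of (5), every $r_i$ equals $r=\sqrt{W/S}$, and $R^4\ge V^2SW$. If $W=0$, then $U=0$. Otherwise (1) gives
$$\mathbb EZ_I\le\frac{\mathbb E\|h-\bar\mu\|_2^2}{4r}=\frac{\sum_iW_{I^-,i}}{4rB^2}.$$
Hence
$$U\le\frac{2Sr}B+\frac W{4rB}\le\frac{3V\sqrt{SW}}R\le3R .$$

In the second case, $R^3\ge V^2S$ and $R^5\ge V^3SW$. Theorem 2.1 and a union bound over the arms give $\Pr[Z_I>0]\le1/T$. As $Z_I\le1$, we get $\sum_IB\,\mathbb EZ_I\le2$. Moreover,
$$\mathbb E\hat v_i\le\frac1{B-1}\sum_{t\in I^-}\mathbb E(y_{t,i}-\bar\mu_i)^2\le\frac{2W_{I^-,i}}B+2V_{I^-}^2 .$$
By Jensen's inequality, $\mathbb Er_i=\tilde{\mathcal O}\big(\sqrt{W_{I^-,i}}/B+V_{I^-}+1/B\big)$. Applying Cauchy–Schwarz over the at most $2S/B$ pairs $(I,i)$ gives
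$$U=\tilde{\mathcal O}\Big(\frac{\sqrt{SW}}{B^{3/2}}+KV+\frac S{B^2}\Big).$$
Since $B\ge R/V$, each of the three terms is at most $R$. ∎

### C.1 Proof of Lemma C.1

We condition throughout on the history before $I$, so the windows are fixed. Let $s$ be the first step of $I$, and put $\nu_i=\Pi_{J_i}(\mu_{s,i})$. We first bound the regret on the clipped losses $z_t$.

Every active window contains $\tau$. So for any vector $p$ with $p_i\in J_i$ on the active arms, and any $x,x'\in\mathcal X$,
$$\langle p,x-x'\rangle=\sum_i(p_i-\tau)(x_i-x_i')\le2C_I . \tag{9}$$

Let $b_t$ be the value of $b$ at the start of step $t$, and let $\xi_t=g_t-\nu$. Then
$$x_{t,i}\xi_{t,i}=\begin{cases}x_{t,i}(b_{t,i}-\nu_i)&\text{if }i\ne a_t,\\[2pt] z_{t,i}-\big(x_{t,i}\nu_i+(1-x_{t,i})b_{t,i}\big)&\text{if }i=a_t.\end{cases}$$
The numbers $z_{t,i}$, $b_{t,i}$ and $\nu_i$ all lie in $J_i$. Thus $|x_{t,i}\xi_{t,i}|\le2c_i=\beta_i/2$, and Lemma 2.2(b) applies.

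To bound its last term, define
$$P_t=\frac{(z_{t,a_t}-\nu_{a_t})^2}{c_{a_t}},\qquad Q_t=\frac{(b_{t,a_t}-\nu_{a_t})^2}{c_{a_t}} .$$
The played arm contributes at most $(2P_t+2Q_t)/4$ to $\Phi_t$. The other arms contribute at most $\sum_ix_{t,i}(b_{t,i}-\nu_i)^2/(4c_i)$, whose expectation is $\mathbb EQ_t/4$.

At the first play of arm $i$, we have $Q_t\le c_i$. At each later play, $Q_t$ equals the value of $P$ at the previous play of that arm. Therefore $\sum_tQ_t\le C_I+\sum_tP_t$. Also, projections are 1-Lipschitz and $|\Pi_{J_i}(\mu_{t,i})-\nu_i|\le\min\{2c_i,V_I\}$, so
$$\mathbb EP_t\le2\sigma_t^2/c_0+4V_I .$$
Combining these facts,
$$\sum_{t\in I}\mathbb E\Phi_t\le C_I+3\Lambda_I/c_0+5BV_I . \tag{10}$$

Fix an active arm $j$, with vertex $e_j$, and let $u=(1-1/T)e_j+x_s/T$. Since $x_{s,i}$ is proportional to $\beta_i$, the linear terms of the divergence cancel, and
$$D^{\rm bar}(u,x_s)=\sum_i\beta_i\ln\frac{x_{s,i}}{u_i}\le4C_I\ln T .$$
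Now sum Lemma 2.2 over $I$. By (9), the terms $\langle\nu,x_t-x_{t+1}\rangle$ telescope to at most $2C_I$, and $\sum_{t\in I}\langle z_t,u-e_j\rangle\le2C_I$. Given the past and $\ell_t$, the expectation of $g_t$ is $z_t$. With (10), we obtain
$$\mathbb E\sum_{t\in I}(z_{t,a_t}-z_{t,j})\le(5+4\ln T)C_I+3\Lambda_I/c_0+5BV_I . \tag{11}$$
This also holds for an inactive arm $j$. Its clipped losses always exceed $\tau$, while those of the active arm defining $\tau$ never do.

It remains to return to the true losses. For $t\in I$ and any arm $i$,
$$|\ell_{t,i}-h_i|\le|\ell_{t,i}-\mu_{t,i}|+(V_{I^-}+V_I)+|h_i-\bar\mu_i| .$$
Since $c_i=c_0+r_i$, inequality (1) gives
$$|\mathbb Ez_{t,i}-\mu_{t,i}|\le\mathbb E\big(|\ell_{t,i}-h_i|-c_i\big)_+\le\frac{\sigma_t^2}{4c_0}+V_{I^-}+V_I+Z_I .$$
The action $a_t$ is independent of $\ell_t$. Replacing $z_t$ by $\mu_t$ in (11) therefore adds at most
$$\frac{\Lambda_I}{2c_0}+2B(V_{I^-}+V_I+Z_I).$$
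Finally, take $j$ to be the best arm at step $s$. Then $\mu_{t,j}-\min_i\mu_{t,i}\le2V_I$ throughout $I$, which adds at most $2BV_I$ and proves the lemma. ∎
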